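\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\e{\varepsilon}
\def\cB{\mathcal{B}}
\def\cE{\mathcal{E}}
\def\cF{\mathcal{F}}
\def\cK{\mathcal{K}}
\def\cL{\mathcal{L}}
\def\cP{\mathcal{P}}
\def\cS{\mathcal{S}}
\def\cT{\mathcal{T}}
\def\bn{\mathbf{n}}
\DeclareMathOperator{\disp}{disp}
\DeclareMathOperator{\dist}{dist}

\title{Adaptive sampling of convex functions in two and three rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the worst case recovery of convex functions on $[0,1]^d$ from $n$ exact point values
collected in rounds, the sites of each round being chosen deterministically from the values seen before.
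For uniformly bounded and uniformly Lipschitz convex functions, two rounds give the error rate
$n^{-2/d}$ in $L_p$ for every $1\le p<\infty$, and three rounds give it in $L_\infty$, with no
logarithmic factors. This is the rate of the entropy numbers. More rounds do not improve it, and
one round falls short by a power of $n$ when $p>d$. For $p<\infty$, the Lipschitz bound can be dropped.
In $L_\infty$, two rounds lose at most a factor $(\log n)^{1/d}$. For $d\ge2$, they lose only a
constant if and only if Danzer's problem has a positive answer in $\R^d$. For the Lipschitz class,
we also determine, up to logarithms, the optimal error for every prescribed sequence of round sizes.
\end{abstract}

\section{Introduction}

\subsection{Sampling in rounds}

When the values of an unknown function come from experiments or simulations, many of them can often
be obtained in parallel, whereas waiting for the results is slow. A sampling method then has two
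costs: the number of evaluations, and the number of rounds in which they are made.

Let $\Omega:=[0,1]^d$, $d\ge1$, and let $\cK$ be a class of functions on $\Omega$. A {\it schedule}
is a vector $\bn=(n_1,\dots,n_k)$ of nonnegative integers. An algorithm with this schedule evaluates
the unknown $f\in\cK$ at no more than $n_j$ sites in round $j$. These sites may depend in any
deterministic way on the values found in earlier rounds. After round $k$, the algorithm forms an
approximation $\tilde f$ from the data. We define
\begin{equation}
\rho(\cK;\bn)_{L_p}:=\inf\,\sup_{f\in\cK}\|f-\tilde f\|_{L_p(\Omega)},\qquad
\rho_n^{(k)}(\cK)_{L_p}:=\min_{n_1+\dots+n_k=n}\rho(\cK;\bn)_{L_p},
\end{equation}
where the infimum runs over all such algorithms. The usual sampling numbers are $\rho_n^{(1)}$,
and $\rho_n^{(n)}$ is the error of fully sequential sampling.

If $\cK$ is convex and symmetric, these quantities differ by at most a factor of two. Without symmetry,
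adaption can change the rate. We refer to \cite{KNU1,KNU2} for this subject and for general limits
on the possible gain.

\subsection{The model classes and earlier results}

We work with the two classes
\begin{align*}
\cB&:=\{f:\Omega\to[-1,1]\ :\ f\text{ is convex}\},\\
\cL&:=\{f\in\cB\ :\ |f(x)-f(y)|\le|x-y|,\ x,y\in\Omega\},
\end{align*}
where $|\cdot|$ is the Euclidean norm. Their entropy numbers in $L_p$ are of order $n^{-2/d}$,
with $p=\infty$ excluded for $\cB$, see \cite{Br,GS}. Bonito, Cohen, Dahmen, DeVore, Petrova and
Siegel \cite{BCDDPS} recently proved that, up to logarithmic factors,
\begin{equation}\label{oneround}
\rho_n^{(1)}(\cL)_{L_p}\asymp
\begin{cases} n^{-2/d},&1\le p\le d,\\ n^{-1/d-1/p},& d\le p\le\infty,\end{cases}
\end{equation}
and that the same holds for $\cB$ when $p<\infty$. Sites fixed in advance therefore miss the entropy
rate by a power of $n$ when $p>d$. Their upper bounds use sites that meet every large convex set.
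The relevant quantity is
\begin{equation}
\disp(n):=\inf_{\#\Lambda\le n}\ \sup\{|S|\ :\ S\subset\Omega\text{ convex},\ S\cap\Lambda=\emptyset\},
\end{equation}
where $|S|$ is the volume of $S$. It satisfies
\begin{equation}\label{disp}
\frac1{n+1}\le\disp(n)\le C\,\frac{\log(n+2)}{n+1},\qquad n\ge0.
\end{equation}
The lower bound comes from slabs, and for the upper bound see \cite{SW} or
\cite[Proposition 4.2]{BCDDPS}. For $d\ge2$, the question whether $\disp(n)\le C/n$ is equivalent
to {\it Danzer's problem}: is there a set in $\R^d$ that meets every convex set of volume one and
has $O(R^d)$ points in the ball $B(0,R)$? To our knowledge, this problem is open.

Sequential sampling is known to help in low dimension. For $d=1$, the sandwich algorithm has uniform
error $O(n^{-2})$, using values and derivatives, see Rote \cite{Ro}. For noisy univariate data,
see \cite{SJSG}. The closest earlier result we know is that of Sonnevend \cite{So}, who gave a
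sequential method with uniform error $O(n^{-1}\log n)$ on a class of convex functions on the square.
Adaption does not improve the order $n^{-2/d}$ for the integration of convex functions \cite{KNP}.

\subsection{Outline of the paper}

The question we ask is how many rounds are needed to close the gap between \eqref{oneround} and
the entropy rate. Our main result, proved in \S\ref{S:main}, is that in every dimension
\begin{equation}
\rho_n^{(2)}(\cL)_{L_p}\asymp\rho_n^{(2)}(\cB)_{L_p}\asymp n^{-2/d},\quad 1\le p<\infty,
\qquad\text{and}\qquad \rho_n^{(3)}(\cL)_{L_\infty}\asymp n^{-2/d}.
\end{equation}
Further rounds do not change these rates.

We prepare for this in \S\ref{S:sections} with two lemmas on the sections of a convex function.
In \S\ref{S:refine}, we describe our refinement step. It places an anisotropic lattice in selected
sections of the largest function in $\cL$ that fits the current data. One application gives
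\begin{equation}
\rho(\cL;(n_1,n_2))_{L_\infty}\le C\Big(\frac{\disp(n_1)}{n_2+1}\Big)^{1/d},
\end{equation}
and hence $\rho_n^{(2)}(\cL)_{L_\infty}\le Cn^{-2/d}(\log n)^{1/d}$ for $n\ge2$.

In \S\ref{S:schedules}, we treat an arbitrary schedule with $n$ samples, of which $m-1$ lie outside
the largest round. We show that, up to a logarithmic factor,
\begin{equation}
\rho(\cL;\bn)_{L_p}\asymp n^{-2/d}\,(n/m)^{(1/d-1/p)_+},\qquad 1\le p\le\infty .
\end{equation}
For $m=1$, this is \eqref{oneround}.

In \S\ref{S:danzer}, we examine whether the third round is needed in $L_\infty$. For $d\ge2$,
we prove that the least number of rounds giving the rate $n^{-2/d}$ on $\cL$ is two if Danzer's
problem has a positive answer in $\R^d$, and three otherwise. Some remarks are collected in
\S\ref{S:remarks}.

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $d$ and may differ
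at each occurrence. Logarithms are to base $2$. A {\it box} is a rectangular parallelepiped of any
orientation.

\section{Sections of a convex function}\label{S:sections}

The lemmas of this section are versions, for Lipschitz functions on the cube, of the cap coverings
of Ewald, Larman and Rogers \cite{ELR} and of B\'ar\'any and Larman \cite{BL}. The idea of counting
caps through their polars and Mahler's inequality appears in \cite{AAFM} and in
\cite[\S4.3]{BCDDPS}. We need a covering that treats several heights at once and includes the
boundary of $\Omega$, so we give the proofs.

We use three classical facts about a convex body $S\subset\R^d$.
\begin{itemize}
\item By John's theorem, $S$ contains a box $P$ and lies in a translate of $d^{3/2}P$.
\item If $b$ is the centroid of $S$, then $S-S\subset(d+1)(S-b)$.
\item If $S=-S$, then its polar $S^\circ:=\{z: z\cdot y\le1\text{ for all }y\in S\}$ satisfies
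$|S||S^\circ|\ge c$, see \cite{Ma}.
\end{itemize}

Fix $U\in\cL$. For $u\in\R^d$, let $\ell_u$ be the largest affine function with gradient $u$ that
lies below $U$ on $\Omega$. The function $G_u:=U-\ell_u$ is nonnegative and vanishes at some
$x_u\in\Omega$. For $t>0$, we define the {\it section} of slope $u$ and height $t$, and two
symmetric bodies attached to it, by
\[
\Sigma(u,t):=\{y\in\Omega: G_u(y)\le t\},\qquad K(u,t):=\Sigma(u,t)-\Sigma(u,t),\qquad
D(u,t):=tK(u,t)^\circ .
\]
For $s\ge1$, the convexity of $G_u$ gives
\begin{equation}\label{dilate}
\Sigma(u,st)\subset x_u+s(\Sigma(u,t)-x_u),\qquad K(u,st)\subset sK(u,t),\qquad D(u,t)\subset D(u,st).
\end{equation}

By a {\it pair} we mean $(u,t)$ with $|u|\le1$ and $0<t\le2$. Its {\it cell} is $u+\frac12D(u,t)$.
A family of pairs $(u_i,t_i)$ is {\it separated} if the cells are pairwise disjoint. We then write
$\Sigma_i,K_i,D_i$ for the corresponding bodies.

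For any pair, $G_u$ is $2$-Lipschitz, so $\Sigma(u,t)$ contains a cube of side $t/(2\sqrt d)$.
Hence $D(u,t)\subset B(0,2\sqrt d)$, and all cells lie in a fixed ball. The last two facts above
give $|D(u,t)|\ge ct^d/|\Sigma(u,t)|$. Every separated family therefore satisfies
\begin{equation}\label{packing}
\sum_i\frac{t_i^d}{|\Sigma_i|}\le C.
\end{equation}

\begin{lemma}\label{L:cover}
Let $\cP$ be a set of pairs with finitely many distinct heights. Then $\cP$ contains a finite
separated family $(u_i,t_i)$ such that, for every $(u,t)\in\cP$, there is an $i$ with
\begin{equation}\label{cover}
t_i\ge t,\qquad \Sigma(u,t_i)\subset\Sigma(u_i,9t_i),\qquad \Sigma(u_i,t_i)\subset\Sigma(u,9t_i).
\end{equation}
\end{lemma}

\begin{proof}
We first show that, for all $u,v\in\R^d$ and $t>0$,
\begin{equation}\label{slow}
v-u\in\tfrac12D(u,t)\quad\Longrightarrow\quad
\Sigma(v,t)\subset\Sigma(u,3t)\ \text{ and }\ \Sigma(u,t)\subset\Sigma(v,3t).
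\end{equation}
Put $a(y):=(v-u)\cdot(y-x_u)$. By \eqref{dilate}, each $y\in\Omega$ satisfies
$y-x_u\in\max\{1,G_u(y)/t\}K(u,t)$. Thus $|a|\le(t+G_u)/2$. We have $G_v=G_u-a+\gamma$ with
$\gamma:=-\min_\Omega(G_u-a)\in[0,t/2]$. It follows that
\[
\tfrac12G_u-\tfrac t2\le G_v\le\tfrac32G_u+t,
\]
which gives \eqref{slow}.

Now go through the heights in decreasing order. At each height, add pairs from $\cP$ for as long as
the family can be kept separated. This process stops, by \eqref{packing} and $|\Sigma_i|\le1$.
The cell of any $(u,t)\in\cP$ then shares a point $v$ with the cell of some $(u_i,t_i)$ with
$t_i\ge t$. By \eqref{dilate}, we have $v-u\in\frac12D(u,s)$ and $v-u_i\in\frac12D(u_i,s)$ for all
$s\ge t_i$. Two applications of \eqref{slow} give
$\Sigma(u,t_i)\subset\Sigma(v,3t_i)\subset\Sigma(u_i,9t_i)$. The same argument applies with $u$ and
$u_i$ exchanged.
\end{proof}

\begin{lemma}\label{L:overlap}
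Let $(u_i,t)$, $i=1,\dots,N$, be a separated family with a common height. Let $H_i\subset\Sigma_i$
be a translate of $\frac1{14}\Sigma_i$, and let $H_i'$ be obtained by shrinking $H_i$ by the factor
$\frac12$ about its centroid. Then no point lies in more than $C$ of the sets $H_i'$, and
\begin{equation}\label{count}
N\le Ct^{-d/2}\Big(\sum_i|\Sigma_i|\Big)^{1/2},\qquad \sum_i|\Sigma_i|\le C\Big|\bigcup_iH_i\Big|.
\end{equation}
In particular, $N\le Ct^{-d/2}$.
\end{lemma}

\begin{proof}
Write $G_i:=G_{u_i}$, and set $\kappa:=1/(28(d+1))$ and $\lambda:=2+2/\kappa$. Suppose that
$z\in H_i'\cap H_j'$. The property of the centroid gives $z+\kappa K_i\subset H_i\subset\Sigma_i$.
For $y\in\kappa K_i$, we thus have
\[
(u_j-u_i)\cdot y=(G_i-G_j)(z+y)-(G_i-G_j)(z)\le2t,
\]
that is, $u_j-u_i\in(2/\kappa)D_i$. Consequently, for $y\in\Sigma_i$,
\[
G_j(y)=G_i(y)+(G_j-G_i)(z)-(u_j-u_i)\cdot(y-z)\le\lambda t .
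\]
By \eqref{dilate}, $K_i\subset\lambda K_j$, and so $D_j\subset\lambda D_i$. By symmetry,
$D_i\subset\lambda D_j$. Fix $z$ and $i$, and let $j$ run over the indices with $z\in H_j'$.
The corresponding cells are disjoint, lie in $u_i+2\lambda D_i$, and have volume at least
$(2\lambda)^{-d}|D_i|$. There are therefore at most $(2\lambda)^{2d}$ of them.

Since $|H_i'|=28^{-d}|\Sigma_i|$, the second inequality in \eqref{count} follows. The first follows
from \eqref{packing} and $N^2\le\sum_i|\Sigma_i|\sum_i|\Sigma_i|^{-1}$.
\end{proof}

\section{One round of refinement}\label{S:refine}

This section contains the refinement step used in all our algorithms. Its first consequence is the
following bound.

\begin{theorem}\label{T:two}
For all $d\ge1$ and all integers $n_1,n_2\ge0$,
\begin{equation}
\rho(\cL;(n_1,n_2))_{L_\infty}\le C\Big(\frac{\disp(n_1)}{n_2+1}\Big)^{1/d}.
\end{equation}
\end{theorem}

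\subsection{Uncertain sections}

Suppose that a function in $\cL$ has been sampled on a finite set $\Lambda$, with data $w$. Let
$\cL_w$ be the set of all functions in $\cL$ with these data, and put
\begin{equation}
U:=\sup_{f\in\cL_w}f,\qquad e:=U-\inf_{f\in\cL_w}f .
\end{equation}
Then $U\in\cL_w$. This function is the recovery proposed in \cite[\S6]{BCDDPS}, and our algorithms
for $\cL$ return it after their last round. We call $e$ the {\it uncertainty}. It is continuous and
satisfies
\begin{equation}\label{ebasic}
0\le U(x)-f(x)\le e(x)\le2\min\{1,\dist(x,\Lambda)\},\qquad f\in\cL_w,\ x\in\Omega.
\end{equation}
For a {\it dyadic height} $t\in\{2,1,\frac12,\dots\}$, let
\[
A_t:=\{x\in\Omega: t/2<e(x)\le t\}.
\]
Sections now refer to $U$. We call a pair $(u,t)$ {\it uncertain} if $\Sigma(u,t)$ contains a
translate of $\frac1{14}\Sigma(u,t)$ on which $e>t/4$. Such a translate contains no point of
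$\Lambda$. All these objects are determined by $\Lambda$ and $w$.

The next lemma says that two functions in $\cL_w$ which differ at one point must differ on a
scaled copy of an uncertain section.

\begin{lemma}\label{L:cap}
Let $x\in A_t$ and $f,g\in\cL_w$ with $g(x)-f(x)>\e>0$. Then there is an uncertain pair $(u,t)$
such that $x\in\Sigma(u,t)$ and, for every $s\ge t$,
\begin{equation}\label{cap}
g>f\quad\text{on}\quad x+\frac{\e}{4s}\big(\Sigma(u,s)-x\big).
\end{equation}
\end{lemma}

\begin{proof}
Choose affine functions $\ell\le g$ and $\ell'\le U$, with gradients of norm at most one, such that
$\ell(x)=g(x)$ and $\ell'(x)=U(x)$. For $x\in\partial\Omega$, they are obtained as limits from
interior points. Let $u$ be the gradient of their average $\bar\ell:=(\ell+\ell')/2$.

We have $\bar\ell\le U$ and $U(x)-\bar\ell(x)\le e(x)/2\le t/2$. Hence
$\bar\ell\le\ell_u\le\bar\ell+t/2$ and $x\in\Sigma(u,t)$. For $y\in\Sigma(u,s)$, this gives
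\[
(U-\ell)(y)+(U-\ell')(y)=2(U-\bar\ell)(y)\le2s+t\le3s .
\]
Both terms on the left are nonnegative, so each is at most $3s$.

Let $z:=x+\theta(y-x)$ with $\theta:=\e/(4s)$. Since $\e<t$, we have $\theta\le1/4$. Using the
convexity of $f-\ell$ and $f\le U$, we find
\[
(f-g)(z)\le(f-\ell)(z)<-(1-\theta)\e+3\theta s\le0,
\]
which is \eqref{cap}. Finally, choose $f_0\in\cL_w$ with $U(x)-f_0(x)>t/2$. The same computation
with $s=t$ and $\theta=1/14$ gives
\[
-e(z)\le(f_0-\ell')(z)<-\frac{13}{14}\cdot\frac t2+\frac{3t}{14}=-\frac t4 .
\]
Thus $(u,t)$ is uncertain.
\end{proof}

\subsection{The new data sites}

\begin{prop}\label{P:refine}
Let $\cT$ be a finite set of dyadic heights and $A:=\bigcup_{t\in\cT}A_t$. Let $(u_i,t_i)$ be the
family that Lemma \ref{L:cover} selects from the uncertain pairs with heights in $\cT$.

\noindent{\rm(i)} We have $|A|\le9^d\sum_i|\Sigma_i|$.

\noindent{\rm(ii)} Suppose that $0<\e\le t$ for all $t\in\cT$. Then there is a set $Z\subset\Omega$
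with
\[
\#Z\le C\sum_i(t_i/\e)^d
\]
such that, whatever values are observed on $Z$, the new uncertainty is at most $\e$ on $A$.
\end{prop}

\begin{proof}
By Lemma \ref{L:cap} with $\e=t/2$, each $x\in A_t$ lies in the section of an uncertain pair of
height $t$. By \eqref{cover}, it lies in some $\Sigma(u_i,9t_i)$. Now (i) follows from
\eqref{dilate}.

For (ii), put $\theta_i:=\e/(36t_i)$, and let $P_i\subset\Sigma_i$ be the box given by John's
theorem. Consider the lattice generated by the edges of $\theta_iP_i$, and let $Z_i$ be the set of
its points in $\Sigma(u_i,9t_i)$. This section lies in a translate of $9d^{3/2}P_i$, so
$\#Z_i\le C\theta_i^{-d}$. Every translate of $\theta_i\Sigma_i$ contained in $\Sigma(u_i,9t_i)$
meets $Z_i$. We take $Z:=\bigcup_iZ_i$.

Suppose that $f,g\in\cL_w$ and $g(x)-f(x)>\e$ at some $x\in A_t$, $t\in\cT$. Take $(u,t)$ from
Lemma \ref{L:cap} and $i$ from \eqref{cover}, and consider
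\[
S:=x+\theta_i(\Sigma_i-x).
\]
Since $x\in\Sigma(u,t_i)\subset\Sigma(u_i,9t_i)$, the set $S$ lies in $\Sigma(u_i,9t_i)$, and so it
meets $Z_i$. Since $\Sigma_i\subset\Sigma(u,9t_i)$, we get $g>f$ on $S$ from \eqref{cap} with
$s=9t_i$. Thus $f$ and $g$ do not agree on $Z$.
\end{proof}

For a single height $\cT=\{t\}$, we can bound the number of pairs by \eqref{count}, with the $H_i$
chosen in $\{e>t/4\}$. The uncertainty on $A_t$ can therefore be reduced to $\e$ with at most
\begin{equation}\label{cost}
C\,t^{-d/2}\,\big|\{e>t/4\}\big|^{1/2}\,(t/\e)^d
\end{equation}
new sites. This also holds when $\e>t$, since no sites are needed then.

\subsection{Proof of Theorem \ref{T:two}}

In the first round, use at most $n_1$ sites that meet every convex subset of $\Omega$ of volume
greater than $2\disp(n_1)$. The section of each uncertain pair then has volume at most
$C\disp(n_1)$. Given $\e>0$, apply Proposition \ref{P:refine} with all dyadic heights $t\ge\e$.
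Outside $A$ we already have $e\le\e$, so after sampling on $Z$ the uncertainty is at most $\e$
everywhere. By \eqref{packing},
\[
\#Z\le C\e^{-d}\sum_i|\Sigma_i|\frac{t_i^d}{|\Sigma_i|}\le C_1\e^{-d}\disp(n_1).
\]
The choice $\e^d:=2C_1\disp(n_1)/(n_2+1)$ gives $\#Z<n_2+1$. \qed

\section{Optimal rates in two and three rounds}\label{S:main}

We now prove our main result.

\begin{theorem}\label{T:main}
Let $d\ge1$ and $n\ge1$.

\noindent{\rm(i)} For $1\le p<\infty$ and $k\ge2$, we have $\rho_n^{(k)}(\cL)_{L_p}\asymp n^{-2/d}$.

\noindent{\rm(ii)} For $k\ge3$, we have $\rho_n^{(k)}(\cL)_{L_\infty}\asymp n^{-2/d}$.

\noindent{\rm(iii)} For $1\le p<\infty$ and $k\ge2$, we have $\rho_n^{(k)}(\cB)_{L_p}\asymp n^{-2/d}$.

\noindent The constants depend only on $d$ and $p$. In {\rm(i)}, one algorithm serves for all finite $p$.
\end{theorem}

The lower bounds follow from Theorem \ref{T:schedule} below and $\cL\subset\cB$. For the upper
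bounds in (i) and (ii), monotonicity allows us to assume that $n$ is a power of $2^d$ and to use
$Cn$ sites in each round. We then put
\[
\e:=n^{-2/d},
\]
which is a dyadic height.

\subsection{Data sites for the first round}

The logarithm in \eqref{disp} is avoided by allowing large empty convex sets. We only require that
no single data vector has large uncertainty on too much of $\Omega$. The proof is a union bound
over simplices, as in \cite[\S4.1]{BCDDPS}. Here it is applied to unions of simplices, and these
are described relative to a coarse approximation of $U$.

\begin{prop}\label{P:first}
There is a set $\Lambda\subset\Omega$ with $\#\Lambda\le Cn$ such that, for the data on $\Lambda$
of every function in $\cL$,
\begin{equation}\label{first}
\big|\{2^{j-1}\e<e\le2^j\e\}\big|\le Cj^22^{-dj},\qquad j\ge1 .
\end{equation}
\end{prop}

We need two tools. The first is Bronshtein's theorem \cite{Br}: for $0<T\le1$, the class $\cL$
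contains a set of at most $\exp(CT^{-d/2})$ functions that is $T$-dense in $\cL$ for the uniform
norm. The second is a standard discretization.

\begin{lemma}\label{L:simplex}
For every convex body $P$ and $0<\delta\le1$, there is a family of at most $C\delta^{-d(d+1)}$
simplices such that each convex body $S\subset P$ with $|S|\ge\delta|P|$ contains a member of volume
at least $c|S|$.
\end{lemma}

\begin{proof}
After an affine map, we have $P\subset\Omega$ and $|P|\ge c$. By John's theorem, $S$ contains a
simplex $\Delta$ with $|\Delta|\ge c|S|$. Its surface area is at most $2d$, so its inradius $r$ is
at least $c\delta$. Shrink $\Delta$ by $\frac12$ about its incenter. Then move each vertex by at
most $r/4$ to a fixed grid with spacing of order $\delta$. A comparison of support functions shows
that the new simplex lies in $\Delta$ and contains the copy of $\Delta$ shrunk by $\frac14$. The
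simplices with vertices on the grid thus form the required family.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P:first}]
Let $\Lambda$ consist of $n$ independent uniform points in $\Omega$, together with a grid of $Cn$
points that comes within distance $\frac18n^{-1/d}$ of every point. By \eqref{ebasic},
$e\le\frac14n^{-1/d}$. We therefore only have to consider those $j$ for which
$M:=2^j\le\frac12n^{1/d}$. For such a $j$, and a constant $\beta\ge1$ to be chosen, set
\[
t:=M\e,\qquad T:=Mt\le\tfrac14,\qquad R:=T^{-d/2}=nM^{-d}\ge1,\qquad \sigma:=\beta j^2M^{-d}.
\]
Constants in the three steps below do not depend on $\beta$.

\medskip\noindent{\bf Step 1: deterministic families of simplices.}
Let $\cF\subset\cL$ be $T$-dense with $\#\cF\le\exp(CR)$. We use superscripts to indicate the
function whose sections are taken. For $F\in\cF$, apply Lemma \ref{L:cover} to $F$ and all pairs of
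height $3T$. By Lemma \ref{L:overlap}, it selects at most $CR$ pairs $(v_l,3T)$. Put
$P_l:=\Sigma^F(v_l,27T)$.

Let $U\in\cL$ with $\|U-F\|_{L_\infty}\le T$, and let $|u|\le1$. Then $|G_u^U-G_u^F|\le2T$.
By \eqref{cover} and \eqref{dilate}, there is an $l$ such that
\[
\Sigma^U(u,t)\subset\Sigma^F(u,3T)\subset P_l
\]
and
\[
|P_l|\le9^d|\Sigma^F(v_l,3T)|\le9^d|\Sigma^U(u,29T)|\le CM^d|\Sigma^U(u,t)| .
\]
Apply Lemma \ref{L:simplex} to each $P_l$ with $\delta=cM^{-d}$. We obtain a family $\cS_F$ of at
most $CRM^a$ simplices, $a:=d^2(d+1)$, with the following property. For all $U$ and $u$ as above,
every translate of $\frac1{28}\Sigma^U(u,t)$ inside $\Sigma^U(u,t)$ contains a member of $\cS_F$ of
volume at least $c|\Sigma^U(u,t)|$.

\medskip\noindent{\bf Step 2: a large level set produces an empty union of simplices.}
Suppose that $|A_t|>9^d\sigma$ for some data. By Proposition \ref{P:refine}(i), there is a separated
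family of uncertain pairs $(u_i,t)$ with $\sum_i|\Sigma_i|>\sigma$. Pass to a minimal subfamily with
this property, and let $N$ be its cardinality. We apply \eqref{count} to $N-1$ of its members.
Since $t^{-d/2}=nM^{-d/2}$, we obtain
\[
N\le1+Ct^{-d/2}\sigma^{1/2}\le C\sqrt\beta\,jR=:N_0 .
\]
Choose $H_i\subset\Sigma_i$ as in the definition of an uncertain pair, and choose $F\in\cF$ within
distance $T$ of $U$. By Step 1, each $H_i'$ contains a member of $\cS_F$ of volume at least
$c|\Sigma_i|$. These simplices have bounded overlap, by Lemma \ref{L:overlap}. Hence there is a set
$E\subset\Omega$ which is a union of at most $N_0$ members of a single family $\cS_F$, and for which
$|E|\ge c\sigma$ and $E\cap\Lambda=\emptyset$.

\medskip\noindent{\bf Step 3: the union bound.}
For $0<\lambda\le1$, a set with $Q$ elements has at most $\lambda^{-N_0}(1+\lambda)^Q$ subsets of
cardinality at most $N_0$. With $\lambda=M^{-a}$, the number of possible sets $E$ is thus at most
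\[
\exp(CR)\,M^{aN_0}\exp(CR)\le\exp(C\sqrt\beta\,j^2R).
\]
Each of them misses the random points with probability at most $\exp(-cn\sigma)=\exp(-c\beta j^2R)$.
If $\beta=\beta(d)$ is large enough, the probability that one of them misses $\Lambda$ is at most
$\exp(-j^2)$. These bounds sum to less than one over $j\ge1$. Some realization of $\Lambda$
therefore satisfies \eqref{first} for all $j$ and all data.
\end{proof}

\subsection{Upper bounds for $\cL$: proof of (i) and (ii) in Theorem \ref{T:main}}

Let $e_1$ and $e_2$ be the uncertainties after the first and second rounds. The first round uses
the set from Proposition \ref{P:first}. Summing \eqref{first}, we get
\[
\big|\{e_1>2^{j-2}\e\}\big|\le Cj^22^{-dj},\qquad j\ge1 .
\]
In the second round, for each $j\ge1$, we reduce the uncertainty on $\{2^{j-1}\e<e_1\le2^j\e\}$ to
$j^{3/d}\e$. By \eqref{cost} and $\e^{-d/2}=n$, the total number of sites is at most
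\[
C\sum_{j\ge1}\big(n2^{-dj/2}\big)\big(j2^{-dj/2}\big)\big(2^{dj}j^{-3}\big)=Cn\sum_{j\ge1}j^{-2}\le Cn .
\]
Outside these sets, $e_2\le e_1\le\e$. Thus, for every finite $p$,
\begin{equation}\label{Lp}
\|e_2\|_{L_p}^p\le\e^p\Big(1+C\sum_{j\ge1}j^{2+3p/d}\,2^{-dj}\Big)\le C(d,p)\,\e^p .
\end{equation}
This proves (i).

Taking $p=2d$ in \eqref{Lp}, we find that $|\{e_2>2^{j-2}\e\}|\le C2^{-2dj}$. In the third round,
we apply \eqref{cost} to the data of the first two rounds. For each $j\ge1$, we reduce the
uncertainty on $\{2^{j-1}\e<e_2\le2^j\e\}$ to $\e$. This takes at most
\[
C\sum_{j\ge1}\big(n2^{-dj/2}\big)\,2^{-dj}\,2^{dj}\le Cn
\]
sites. The uncertainty is then at most $\e$ on all of $\Omega$, which proves (ii).

\subsection{Upper bounds for $\cB$: proof of (iii) in Theorem \ref{T:main}}

We use the reduction to $\cL$ from \cite[\S5]{BCDDPS}. Let $J_0:=[\frac13,\frac23]$ and, for
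$l\ge1$, let $J_{-l}:=\frac13[2^{-l},2^{1-l}]$ and $J_l:=1-J_{-l}$. The boxes
$Q_\nu:=J_{\nu_1}\times\dots\times J_{\nu_d}$, $\nu\in\Z^d$, tile the interior of $\Omega$, and
$|Q_\nu|\le2^{-\|\nu\|_1}$. Let $\Psi_\nu$ be the coordinatewise affine map of $\Omega$ onto $Q_\nu$.

The distance from $J_l$ to $\{0,1\}$ equals its length. A convex function from $[0,1]$ to $[-1,1]$
therefore has slopes of size at most $2/|J_l|$ on $J_l$. It follows that
$(2\sqrt d)^{-1}f\circ\Psi_\nu\in\cL$ whenever $f\in\cB$.

We run the two-round algorithms from (i) for all these functions in parallel, with budgets
\[
n_\nu:=\lfloor c_0n2^{-\alpha\|\nu\|_1}\rfloor,\qquad \alpha:=\frac d{4p}.
\]
Here $c_0=c_0(d,p)$ is chosen so that $\sum_\nu n_\nu\le n$. We return zero on $Q_\nu$ when
$n_\nu=0$. With constants depending on $d$ and $p$, we obtain
\[
\|f-\tilde f\|_{L_p}^p\le C\sum_\nu|Q_\nu|(n_\nu+1)^{-2p/d}
\le Cn^{-2p/d}\sum_\nu2^{-\|\nu\|_1/2}\le Cn^{-2p/d}.
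\]
This proves the upper bound in (iii). \qed

\section{Arbitrary schedules}\label{S:schedules}

Up to logarithms, the optimal error on $\cL$ depends on a schedule only through its total size and
the size of its largest round.

\begin{theorem}\label{T:schedule}
Let $d\ge1$ and $1\le p\le\infty$. Let $\bn$ be a schedule with $n:=\sum_jn_j\ge2$, and put
\[
m:=1+n-\max_jn_j,\qquad \omega:=n^{-2/d}\,(n/m)^{(1/d-1/p)_+}.
\]
Then
\begin{equation}
c\,\omega\le\rho(\cL;\bn)_{L_p}\le C(\log n)^{3/d}\,\omega .
\end{equation}
\end{theorem}

In particular, when $p>d$, the rate $n^{-2/d}$ requires a fixed proportion of the samples to lie
outside the largest round.

\subsection{Proof of the upper bound}

Consecutive rounds can be merged. If $\max_jn_j\le n/2$, we merge them into two rounds of size at
least $n/4$. Otherwise, we cut the schedule just before or just after its largest round, on the
side that has more samples. In both cases we get two rounds whose sizes, in some order, are $a$ and
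$b$ with $a\ge n/4$ and $b+1\ge m/4$.

We spend $\lfloor a/2\rfloor$ of the $a$ samples on fixed sites that realize the bound
$\rho_N^{(1)}(\cL)_{L_d}\le CN^{-2/d}(\log N)^{3/d}$, $N\ge2$, of
\cite[Theorems 2.2 and 4.1]{BCDDPS}. The remaining samples are used as in Theorem \ref{T:two}.
By \eqref{disp}, any two functions $f,g\in\cL$ that fit all the data satisfy
\[
\|f-g\|_{L_d}\le Cn^{-2/d}(\log n)^{3/d},\qquad \|f-g\|_{L_\infty}\le C(nm)^{-1/d}(\log n)^{1/d}.
\]
The first inequality settles the case $p\le d$. For $p>d$, we use
$\|\cdot\|_{L_p}\le\|\cdot\|_{L_d}^{d/p}\|\cdot\|_{L_\infty}^{1-d/p}$.

\subsection{Proof of the lower bound}\label{SS:cones}

As in \cite{KNP,BCDDPS}, we modify a paraboloid on disjoint balls. We do this at two scales.
Suppose that a convex function equals $|x-y|^2$ plus an affine function near the closed ball
$B(y,s)$. For $0\le r\le s$, its {\it $(s,r)$-modification at $y$} is obtained by replacing
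$|x-y|^2$ on this ball by
\[
2s\max\{|x-y|,r\}-s^2 .
\]
The new radial profile is convex and nondecreasing, and it is tangent to the old one at radius $s$.
The modified function is therefore convex. Its gradients on the ball are among those of the
original function. The $(s,r)$-modification exceeds the $(s,0)$-modification by
\begin{equation}\label{tip}
2s\,(r-|x-y|)_+ .
\end{equation}
We also note that a convex function on $\Omega$ belongs to $\cL$ if it vanishes at the origin and is
$d^{-1/2}$-Lipschitz.

Let $\mu$ be either $m$ or $n$. Divide $\Omega$ into cubes of side $h:=1/\lceil(4\mu)^{1/d}\rceil$,
and set $\psi(x):=|x|^2$. Run a given algorithm on $\psi/(2d)$ until it has chosen the sites of its
largest round. At most $\mu$ cubes have an earlier site in their interior. At most $\mu$ cubes have
more than $n/\mu$ sites of the largest round in their interior. Choose $2\mu$ cubes of neither kind.

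In each of them, divide the concentric cube of side $h/2$ into $q^d$ equal subcubes, where
$q:=\lceil(n/\mu+1)^{1/d}\rceil\ge2$. One of the subcubes has no site of the largest round in its
interior. Call its center $y_i$, and put
\[
s:=h/5\ge c\mu^{-1/d},\qquad r:=h/(4q)\ge cn^{-1/d}.
\]
Define $f\in\cL$ by making the $(s,0)$-modification of $\psi$ at every $y_i$ and dividing by $2d$.
It agrees with $\psi/(2d)$ at all earlier sites. The algorithm therefore chooses the same sites for
$f$ up to and including the largest round.

Now run the algorithm on $f$ to the end. It uses at most $\mu$ further sites, so at least $\mu$ of
the open balls $B(y_i,r)$ contain no site at all. Define $g\in\cL$ like $f$, but with the
$(s,r)$-modification at these centers. The algorithm returns the same output for $f$ and $g$.
By \eqref{tip}, its error is at least
\[
\tfrac12\|f-g\|_{L_p}\ge c\,sr\,(\mu r^d)^{1/p}\ge c\,n^{-2/d}(n/\mu)^{1/d-1/p}.
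\]
Take $\mu=m$ if $p>d$, and $\mu=n$ otherwise. \qed

\section{Two rounds in $L_\infty$ and Danzer's problem}\label{S:danzer}

In this section, we show that the dispersion in Theorem \ref{T:two} is a real obstruction. Let
\[
\gamma_d:=\sup_{m\ge1}\,m\disp(m)\in(0,\infty].
\]

\begin{theorem}\label{T:danzer}
{\rm(i)} For every $d\ge1$,
\begin{equation}
c\,\gamma_d^{1/d}\le\liminf_{n\to\infty}n^{2/d}\rho_n^{(2)}(\cL)_{L_\infty}
\le\limsup_{n\to\infty}n^{2/d}\rho_n^{(2)}(\cL)_{L_\infty}\le C\gamma_d^{1/d}.
\end{equation}

\noindent{\rm(ii)} Let $d\ge2$. If Danzer's problem has a positive answer in $\R^d$, then
$\rho_n^{(2)}(\cL)_{L_\infty}\asymp n^{-2/d}$. Otherwise,
$n^{2/d}\rho_n^{(2)}(\cL)_{L_\infty}\to\infty$.
\end{theorem}

Since $\gamma_1=1$, two rounds suffice when $d=1$. For $d\ge2$, Solomon and Weiss
\cite[Theorem 1.4]{SW} proved that Danzer's problem has a positive answer if and only if, for every
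$\e>0$, some set of $O(1/\e)$ points meets all boxes of volume $\e$ in $\Omega$. By John's theorem,
the latter means that $\gamma_d<\infty$. Thus (ii) follows from (i). The upper bound in (i) is
Theorem \ref{T:two} with $n_1=\lceil n/2\rceil$, so only the lower bound remains.

One large empty set is not enough for this purpose, because the second round could concentrate on
it. We need a single function in $\cL$ that is strongly curved on many empty sets.

\subsection{A convex function with prescribed quadratic pieces}

\begin{lemma}\label{L:tree}
Given $0<\delta\le1$ and positive integers $N_1,\dots,N_d$, there are $L_1,\dots,L_d>0$ with the
following property. Let $Q$ be a translate of $\prod_j[0,L_j]$, and let $X\subset Q$ be a Borel set
with $|X|\ge\delta|Q|$. Then there are $N_1\cdots N_d$ points $\xi^i\in X$ and a convex function
$\Phi$ on $\R^d$ such that:

\noindent{\rm(a)} the cubes $\xi^i+[-1,1]^d$ are pairwise disjoint;

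\noindent{\rm(b)} on the $i$-th cube, $\Phi(\xi)-|\xi-\xi^i|^2$ is affine;

\noindent{\rm(c)} for each $j$, the function $\Phi$ is $10N_j$-Lipschitz in the $j$-th variable.
\end{lemma}

\begin{proof}
We may take $Q=\prod_j[0,L_j]$. We use induction on $d$, starting from the trivial case $d=0$, in
which there is one point and $\Phi=0$. Let $L_1,\dots,L_{d-1}$ be the lengths for $\delta/2$ and
$N_1,\dots,N_{d-1}$, and put
\[
B:=\sum_{j<d}10N_j(L_j+1),\qquad \Gamma:=B+5,\qquad L_d:=4N_d\Gamma/\delta .
\]
Write $\xi=(\xi',s)$. Consider the values of $s$ for which the slice of $X$ has relative measure at
least $\delta/2$. By Fubini's theorem, they form a set of measure at least
$\delta L_d/2=2N_d\Gamma$. This set contains points $a_1<\dots<a_{N_d}$ with gaps at least $\Gamma$.

Apply the induction hypothesis to the slice at each $a_i$. The resulting points, taken over all
slices, satisfy (a). Normalize the resulting functions by $\Phi_i(0)=0$, so that $|\Phi_i|\le B$ on
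$Q':=\prod_{j<d}[-1,L_j+1]$. Let $\eta(s):=s^2$ for $|s|\le1$ and $\eta(s):=2|s|-1$ otherwise.
We define
\[
\lambda_i(s):=8\sum_{l<i}\Big(s-\frac{a_l+a_{l+1}}2\Big),\qquad
\Phi(\xi',s):=\max_i\big[\Phi_i(\xi')+\lambda_i(s)+\eta(s-a_i)\big].
\]
This function is convex and satisfies (c). If $|s-a_i|\le1$ and $k\ne i$, then
\[
\lambda_i(s)-\lambda_k(s)\ge4|a_k-a_i|-8,\qquad \eta(s-a_k)\le2|a_k-a_i|+2 .
\]
For the first inequality, note that $\lambda_i(s)-\lambda_k(s)$ is a sum of nonnegative terms, and
keep the one whose midpoint is nearest to $a_k$. For $\xi'\in Q'$, the $i$-th expression in the
maximum thus exceeds the $k$-th by at least $2\Gamma-10-2B=0$. Hence $\Phi$ equals the $i$-th
expression on $Q'\times[a_i-1,a_i+1]$, which gives (b).
\end{proof}

\subsection{Proof of the lower bound in Theorem \ref{T:danzer}}

Fix $m\ge1$ and let $V:=\disp(m)$. Consider any algorithm with at most $n$ sites in each of its two
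rounds, and let $\Lambda$ be the sites of the first. We show that its error is at least
$c(mV)^{1/d}n^{-2/d}$ once $n\ge n_0(m,d)$. Since $c$ will not depend on $m$, this proves the theorem.

\medskip\noindent{\bf Step 1: many empty translates of one box.}
There is a finite family $\cE$ of boxes centered at the origin, each of volume at least $cV$, such
that every convex $S\subset\Omega$ with $|S|\ge V/2$ has a translate of some $2E$, $E\in\cE$, in its
interior. This follows from John's theorem and the compactness of the set of centered boxes with
diameter at most $\sqrt d$ and volume at least $cV$.

Divide $\Omega$ into $q^d$ equal cubes, where $q:=\lceil(2n/m)^{1/d}\rceil$. At least half of them
have at most $m$ points of $\Lambda$ in their interior. Each such cube contains an open convex set of
volume at least $Vq^{-d}/2$ that misses $\Lambda$. It therefore contains a translate of some $2E/q$
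that misses $\Lambda$. Consequently, for some $E\in\cE$, the open set
\[
X:=\{x\ :\ x+E/q\subset{\rm int}(\Omega)\setminus\Lambda\}
\]
has measure at least $2\delta$, where $\delta:=cV/\#\cE$ depends only on $m$ and $d$.

\medskip\noindent{\bf Step 2: the data of the first round.}
Let $w_1\le\dots\le w_d$ be the half side lengths of $E$, along the orthonormal directions
$b_1,\dots,b_d$. In the coordinates $\xi_j(x):=q\,(x\cdot b_j)/w_j$, the box $E/q$ becomes
$[-1,1]^d$. Put $N_j:=\lceil w_j/w_1\rceil$ and $N:=N_1\cdots N_d$, so that
\begin{equation}\label{mass}
Nw_1^d\ge w_1\cdots w_d\ge cV .
\end{equation}
Tile the $\xi$-space by translates of the box $Q$ from Lemma \ref{L:tree}. Since $\cE$ is finite,
there are only finitely many possibilities for $Q$ and for the parallelepiped $q^{-1}\xi(\Omega)$.
For large $n$, the tiles that meet $\xi(\Omega)$ thus have total volume at most $2|\xi(\Omega)|$.
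In one of them, $\xi(X)$ has relative measure at least $\delta$.

Let $\xi^1,\dots,\xi^N$ and $\Phi$ be given by the lemma for this tile. Subtract a constant so that
$\Phi(0)=0$, and define
\[
f_0(x):=\tau\,\Phi(\xi(x)),\qquad \tau:=\frac{w_1}{20dq}.
\]
By (c) and $N_j\le2w_j/w_1$, the function $f_0$ is $1/d$-Lipschitz in each direction $b_j$. Hence
it is $d^{-1/2}$-Lipschitz and belongs to $\cL$.

\medskip\noindent{\bf Step 3: the second round.}
Consider the sites that the algorithm chooses for $f_0$ in the second round. In the coordinates
$\xi$, one of the cubes $\xi^i+[-1,1]^d$ contains at most $n/N$ of them. Assume that $n\ge N$, and
subdivide $\xi^i+[-\frac12,\frac12]^d$ as in \S\ref{SS:cones}. We find in it an open ball $B(y,r)$
without any of these sites, where $c(N/n)^{1/d}\le r\le\frac14$.

Define $f$ and $g$ like $f_0$, with $\Phi$ replaced by its $(\frac13,0)$-modification and its
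$(\frac13,r)$-modification at $y$. Both belong to $\cL$. Both agree with $f_0$ on $\Lambda$, because
$\xi^i\in\xi(X)$. They therefore lead to the same sites in the second round, and they agree with
each other at these sites. By \eqref{tip}, \eqref{mass} and $q\le C(n/m)^{1/d}$, the error of the
algorithm is at least
\[
\tfrac12\|f-g\|_{L_\infty}=\frac{\tau r}3\ge\frac cq\Big(\frac{Nw_1^d}n\Big)^{1/d}
\ge c\,(mV)^{1/d}\,n^{-2/d}.
\]
This completes the proof. \qed

\section{Concluding remarks}\label{S:remarks}

For $d<p<\infty$, the least number of rounds that gives the rate $n^{-2/d}$ on $\cL$ or $\cB$ is
exactly two. For $\cL$ in $L_\infty$, it is two when $d=1$, and two or three when $d\ge2$. We have
not decided between these two values. By Theorem \ref{T:danzer}, doing so is the same as solving
Danzer's problem.

Our results count evaluations and rounds only. The sites in Proposition \ref{P:first} are obtained by
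a probabilistic argument, although once fixed they serve for all of $\cL$. We have not estimated the
arithmetic cost of selecting the sections in Lemma \ref{L:cover}, and we have not tried to optimize
the logarithmic factor in Theorem \ref{T:schedule}. It would also be of interest to know whether a
randomized algorithm with two rounds can reach the rate $n^{-2/d}$ on $\cL$ in $L_\infty$, whatever
the answer to Danzer's problem may be.

\end{document}
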